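\documentclass{article}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\N{\mathcal{N}}
\def\H{\mathbb{H}}
\def\eps{\varepsilon}
\def\jz{\langle z\rangle}

\begin{document}
\title{The exact rate of convergence of low-regret controls\\ for a degenerate parabolic equation with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the follower's problem in a Stackelberg strategy for $y_t-(x^\alpha y_x)_x+a_0(x)y=v\chi_\O+h\chi_\omega$ on $(0,1)$, where $0\le\alpha<2$, $a_0\ge0$ is bounded and the initial state is missing. The leader $h$ is fixed, acts inside $\O$, and is $H^1$ in time near $t=0$. If $\O$ meets the observation region, the low-regret controls $v^\gamma$ lie within $O(|\log\gamma|^{-1/2})$ of the no-regret control $v^0$, for every square integrable target. If the observation region is a subinterval of $\O$ away from the endpoints, we compute the limit of $|\log\gamma|\,\|v^\gamma-v^0\|^2$ and show that it is positive for all targets outside a hyperplane. For these targets the multiplier of the no-regret optimality system blows up exponentially at $t=0$, and the low-regret multipliers are unbounded in $L^2$.
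\end{abstract}

\section{Introduction}

Let $\Omega=(0,1)$, $T>0$ and $Q=(0,T)\times\Omega$. Let $\omega\subset\O$ and $\O_d$ be nonempty open subsets of $\Omega$, and let $\omega_T$, $\O_T$, $\O_d^T$ be their products with $(0,T)$. We consider
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-(k(x)y_x)_x+a_0(x)y&=&v\chi_\O+h\chi_\omega&\mbox{in }Q,\\
y(t,1)&=&0&\mbox{on }(0,T),\\
y(0,\cdot)&=&g&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
where $k(x)=x^\alpha$. At $x=0$ we impose $y=0$ if $0\le\alpha<1$, and $ky_x=0$ if $1\le\alpha<2$. We write $A$ for the operator $-(k\,\cdot_x)_x+a_0$ with these boundary conditions, and $y(h;v,g)$ for the solution. The control $h$ is the leader, $v$ is the follower, and $g\in L^2(\Omega)$ is unknown. In the interpretation of \cite{DKF}, $y$ is the density of a population structured by a gene type $x$, whose initial distribution has not been measured.

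Given $\mu>0$ and a target $z_d\in L^2(\O_d^T)$, the follower's cost is
$$J(h;v,g)=\int_{\O_d^T}|y(h;v,g)-z_d|^2\,dx\,dt+\mu\int_{\O_T}|v|^2\,dx\,dt.$$
As $g$ is unknown, the follower compares this cost with the cost of doing nothing. For $\gamma\ge0$, set
\begin{equation}\label{regret}
\mathcal R^\gamma=\inf_{v\in L^2(\O_T)}\ \sup_{g\in L^2(\Omega)}\Big[J(h;v,g)-J(0;0,g)-\gamma\|g\|^2_{L^2(\Omega)}\Big].
\end{equation}

\begin{problem}[no regret]\label{pb1}
Find the control $v^0$ that attains $\mathcal R^0$.
\end{problem}

\begin{problem}[low regret]\label{pb2}
For $\gamma>0$, find the control $v^\gamma$ that attains $\mathcal R^\gamma$, and the initial state $g^\gamma$ that attains the supremum when $v=v^\gamma$.
\end{problem}

These notions are due to J.-L. Lions \cite{Lions92}. Problem \ref{pb1} is the one of interest, but it carries infinitely many constraints, so one solves Problem \ref{pb2} and lets $\gamma\to0$. Nakoulima, Omrane and Velin \cite{NOV} proved convergence and obtained a singular optimality system, whose multipliers belong to abstract completion spaces. The scheme was applied to population dynamics in \cite{JO}. It was combined with Lions' hierarchic control \cite{Lions94} in \cite{FMN} for the heat equation, and by Djomegne, Kenne and Foko Tiomela \cite{DKF} for weakly degenerate equations. Strong convergence and numerical approximation for the wave equation are studied in the recent preprint \cite{wave}.

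Two questions remain. How small must $\gamma$ be for $v^\gamma$ to be close to $v^0$? And what kind of object is the multiplier in the limit system? We know of no rate of convergence for parabolic equations with missing initial data. On the second question, \cite[Proposition 3.1]{DKF} asserts that the approximate multiplier $e^{-tA}g^\gamma$, denoted there by $p^\gamma/\sqrt\gamma$, is bounded in $L^2(Q)$. We answer both questions, under the assumptions stated below, and show that this bound is false in general.

Our proofs draw on several earlier ideas. The constraint in Problem \ref{pb1} is the insensitizing condition \cite{dT}. Problem \ref{pb2} is a Tikhonov regularization, and such methods converge logarithmically under logarithmic source conditions \cite{Hohage}. No source condition is assumed here. We use the biorthogonal families of Fattorini and Russell \cite{FR} and Wiener--Hopf factorization. The constant comes from a constrained equilibrium problem of the type introduced by Rakhmanov \cite{Rakh} and used for rational functions in \cite{BG}. The closest related phenomenon that we know is the very low regularity of the adjoint data of minimal null controls \cite{MZ}. The number $\Gamma(1/4)$ also appears in \cite{DE}, in a bound for the cost of fast controls.

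\subsection{Main results}

\begin{assumption}\label{ass}
We have $0\le\alpha<2$, $a_0\in L^\infty(\Omega)$, $a_0\ge0$, $\omega\subset\O$ and $\O\cap\O_d\ne\emptyset$. The leader satisfies $h\in L^2(\omega_T)\cap H^1(0,t_0;L^2(\omega))$ for some $t_0\in(0,T)$.
\end{assumption}

The choice $h=0$ gives Lions' original problem. We put $\mathcal M=\|z_d\|_{L^2(\O_d^T)}+\|h\|_{L^2(\omega_T)}+\|h\|_{H^1(0,t_0;L^2(\omega))}$.

\begin{theorem}\label{th1}
Under Assumption \ref{ass}, Problems \ref{pb1} and \ref{pb2} have unique solutions. There is $C>0$, independent of $\gamma$, $h$ and $z_d$, such that
\begin{equation}\label{rate}
\mu\|v^\gamma-v^0\|^2_{L^2(\O_T)}\le\mathcal R^0-\mathcal R^\gamma\le\frac{C\mathcal M^2}{\log(1/\gamma)},\qquad0<\gamma\le\tfrac12.
\end{equation}
For each $t>0$, $e^{-tA}g^\gamma$ converges in $L^2(\Omega)$ to a limit $p^0(t)$, and $\|p^0(t)\|\le Ce^{C/t}\mathcal M$. The function $p^0$ is the only solution of $p_t+Ap=0$ in $C((0,T];L^2(\Omega))$ for which
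\begin{equation}\label{sos}
v^0=-\frac1\mu q\ \mbox{ in }\O_T,\qquad\mbox{where}\quad-q_t+Aq=\big(y(h;v^0,0)-z_d+p^0\big)\chi_{\O_d},\quad q(T)=0.
\end{equation}
\end{theorem}

The main result gives the exact asymptotics. Suppose that
\begin{equation}\label{geo}
\O_d=(b_1,b_2)\subset\O,\qquad0<b_1<b_2<1.
\end{equation}
For the unobserved intervals $I_1=(0,b_1)$ and $I_2=(b_2,1)$, set
\begin{equation}\label{Psi}
d_j=\int_{I_j}\frac{dx}{\sqrt{k(x)}},\qquad\Psi_j(z)=\chi_\O(A-z)^{-1}\chi_{\O_d}(A+z)^{-1}\delta_{b_j},\qquad j=1,2.
\end{equation}
Let also $\widehat{v^0}(z)=\int_0^Te^{-zt}v^0(t)\,dt$.

\begin{theorem}\label{th2}
Under Assumption \ref{ass} and \eqref{geo}, there are continuous linear functionals $c_1,c_2$ of $(h,z_d)$ such that
\begin{equation}\label{amp}
c_j^2=\lim_{X\to\infty}\frac1X\int_0^X\xi^2\,\frac{\big|\int_\O\widehat{v^0}(i\xi)\,\Psi_j(-i\xi)\,dx\big|^2}{\|\Psi_j(i\xi)\|^2_{L^2(\O)}}\,d\xi
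\end{equation}
and
\begin{equation}\label{law}
\lim_{\gamma\to0}\log\frac1\gamma\;\|v^\gamma-v^0\|^2_{L^2(\O_T)}=\lim_{\gamma\to0}\log\frac1\gamma\;\frac{\mathcal R^0-\mathcal R^\gamma}\mu=\frac{8\pi^2}{\Gamma(1/4)^4}\,\big(d_1^2c_1^2+d_2^2c_2^2\big).
\end{equation}
For each $h$, the targets $z_d$ for which $c_1=0$ form a closed affine hyperplane of $L^2(\O_d^T)$.
\end{theorem}

Thus $c_j$ is the amplitude of the fast oscillations of $v^0$ at $b_j$. For an open dense set of targets, halving the error asymptotically requires replacing $\gamma$ by $\gamma^4$.

\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th2}, suppose that $(c_1,c_2)\ne(0,0)$. Then, for every $s\ge0$,
\begin{equation}\label{blow}
\|A^{-s}g^\gamma\|_{L^2(\Omega)}=\gamma^{-1/2+o(1)}\quad\mbox{and}\quad\|e^{-tA}g^\gamma\|_{L^2(Q)}=\gamma^{-1/2+o(1)}\quad\mbox{as }\gamma\to0.
\end{equation}
Moreover, there is $c>0$ such that $\|p^0(t)\|_{L^2(\Omega)}\ge e^{c/t}$ for all small $t>0$.
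\end{theorem}

\begin{remark}
In the situation of Theorem \ref{th3}, system \eqref{sos} has no multiplier in $L^2(Q)$, and none with initial value in the dual of any $D(A^s)$. The argument in \cite{DKF} bounds $e^{-tA}g^\gamma$ in the dual of a space of controlled states. That dual norm is weaker than the norm of $L^2(Q)$.
\end{remark}

Section \ref{sec2} contains preliminaries. Theorem \ref{th1} is proved in Section \ref{sec3}. Section \ref{sec4} describes the multipliers and defines $c_1,c_2$. Theorems \ref{th2} and \ref{th3} are proved in Section \ref{sec5}, and Section \ref{sec6} gives concluding remarks. The equilibrium problem is solved in the Appendix.

\section{Well-posedness and preliminary results}\label{sec2}

The operator $A$ is associated with the form $\int_\Omega(ky_x^2+a_0y^2)\,dx$. It is self-adjoint and positive, with compact resolvent \cite{CMV1,CMV2}. Hence \eqref{eq} is well posed. The forward and backward equations with zero data map sources in $L^2(0,\infty;L^2(\Omega))$ boundedly into $H^1(0,\infty;L^2(\Omega))\cap L^2(0,\infty;D(A))$. We denote the normalized eigenpairs of $A$ by $(\lambda_n,\phi_n)$, and we write
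$$\chi_d=\chi_{\O_d},\qquad\jz=1+|z|,\qquad\mathsf g(x,s)=\log\Big|\frac{x+s}{x-s}\Big|.$$

\begin{lemma}\label{spec}
Let $I=(0,b)$ with $0<b\le1$, or $I=(b,1)$ with $0<b<1$. Let $d=\int_Ik^{-1/2}$, and let $(\nu_n,\eta_n)$ be the normalized eigenpairs of $A$ on $I$, with the Dirichlet condition at $b$.
\begin{enumerate}
\item[(a)] $\sqrt{\nu_n}=\pi n/d+O(1)$ and $|\sqrt{\nu_n}-\sqrt{\nu_m}|\ge c|n-m|$.
\item[(b)] $\inf_n\|\eta_n\|_{L^2(I')}>0$ for every open interval $I'\subset I$, and $|\eta_n'(b)|\asymp\sqrt{\nu_n}$.
\item[(c)] $\sum_{m\ne n}\mathsf g(\nu_n,\nu_m)\le C\sqrt{\nu_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let first $a_0=0$. On $(0,b)$ the eigenfunctions are multiples of $x^{(1-\alpha)/2}J_\nu(j_{\nu,n}(x/b)^{1-\alpha/2})$, with $\nu=|1-\alpha|/(2-\alpha)$, and $\nu_n=(j_{\nu,n}/d)^2$ \cite{CMV1,CMV2}. On $(b,1)$ the problem is regular. In both cases the classical asymptotics give $\sqrt{\nu_n}=\pi n/d+\mathrm{const}+O(1/n)$ and $\int_{I'}\eta_n^2\to d^{-1}\int_{I'}k^{-1/2}$ for $I'\Subset I$.

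A bounded potential moves $\nu_n$ by $O(1)$. As the gaps are of order $n$, it moves $\eta_n$ by $O(1/n)$ in $L^2$. By uniqueness for the differential equation, the eigenvalues are simple and no $\eta_n$ vanishes on $I'$. This gives (a) and the first part of (b).

On a fixed interval adjacent to $b$, the function $\mathcal E=(k\eta_n')^2+\nu_nk\eta_n^2$ satisfies $|\mathcal E'|\le C\mathcal E$, and its integral is comparable to $\nu_n$. This completes (b). Finally, (a) gives $\mathsf g(\nu_n,\nu_m)\le\log(1+Cn^2/|m^2-n^2|)$, and the sum of these terms is $O(n)$.
\end{proof}

We recall some facts on Hardy spaces \cite{Garnett}. Functions of $t$ are real valued and are extended by zero unless otherwise stated. We put $\hat u(z)=\int_\R e^{-zt}u(t)\,dt$, and give $i\R$ the measure $|dz|/2\pi$, so that $u\mapsto\hat u$ is an isometry. The transforms of $L^2$ functions supported in $\pm t\ge0$ form the spaces $H^2_\pm$, with orthogonal projections $P_\pm$. The space $H^\infty$ refers to $\operatorname{Re}z>0$.

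We write $F^\sharp(z)=F(-z)$. All our transforms and multipliers satisfy $F^\sharp=\overline F$ on $i\R$. For functions with values in $L^2(\O)$, we write $(F,G)=\int_\O FG^\sharp\,dx$, which is a function of $z$. Full scalar products are denoted by $\langle\cdot,\cdot\rangle$. For $F\in H^\infty$, $\nu>0$ and $V\in H^1(0,\infty)$,
\begin{equation}\label{basic}
P_+\frac{F^\sharp}{z+\nu}=\frac{F(\nu)}{z+\nu},\qquad\hat V=\frac{V(0)}{1+z}+\hat V_\circ\quad\mbox{with }\|V_\circ\|_{H^1(\R)}\le C\|V\|_{H^1(0,\infty)}.
\end{equation}
Let $B(z)=\prod(\nu-z)/(\nu+z)$ be a Blaschke product with simple positive zeros. For a zero $\nu$, the function $B(z)/((z-\nu)B'(\nu))\in H^2_+$ equals $1$ at $\nu$ and $0$ at the other zeros. We have
\begin{equation}\label{biorth}
\Big\|\frac{B(z)}{(z-\nu)B'(\nu)}\Big\|=\frac1{\sqrt{2\nu}\,|B'(\nu)|},\qquad-\log|B'(\nu)|=\log(2\nu)+\sum_{\nu'\ne\nu}\mathsf g(\nu,\nu').
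\end{equation}

\section{Study of Problems \ref{pb1} and \ref{pb2}}\label{sec3}

\subsection{An observability inequality on the half-line}

Let $\H=L^2(0,\infty;L^2(\O))$ and $\H^1=H^1(0,\infty;L^2(\O))$. For $u\in\H$, let $y_u$ solve $y_t+Ay=u\chi_\O$, $y(0)=0$. Define
$$Su=\int_0^\infty e^{-tA}\chi_dy_u(t)\,dt=\int_0^\infty e^{-tA}\Pi u(t)\,dt,\qquad\Pi=\int_0^\infty e^{-sA}\chi_de^{-sA}\,ds.$$
The adjoint $E=S^*:L^2(\Omega)\to\H$ is given by $(Eg)(t)=\chi_\O\Pi e^{-tA}g$. Let $\N$ be the closure of its range, so that $\N^\perp=\ker S$.

Since $\langle Su,\phi_n\rangle=\int_\O\hat u(\lambda_n)\Pi\phi_n\,dx$, for every $F\in H^\infty$ we have
\begin{equation}\label{inter}
\hat u_1=F\hat u\ \Longrightarrow\ Su_1=F(A)Su,\qquad\qquad\widehat{EF(A)g}=P_+(F^\sharp\widehat{Eg}).
\end{equation}
In particular, $\ker S$ is invariant under the delay $D_tu=u(\cdot-t)$, $t\ge0$.

\begin{lemma}\label{obs}
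\begin{enumerate}
\item[(a)] $\|e^{-tA}g\|\le Ce^{C/t}\|Eg\|$ for $t>0$. Hence $Eg\mapsto e^{-tA}g$ extends to a map $e\mapsto p_e(t)$ on $\N$, and $D_t^*e=Ep_e(t)$.
\item[(b)] Let $t_1>0$ and $g\in L^2(\Omega)$. There is $u\in\H^1$, linear in $g$, with $u(0)=0$, $Su=e^{-t_1A}g$ and $\|u\|_{\H^1}\le C(t_1)\|g\|$.
\item[(c)] If $e$ is the orthogonal projection on $\N$ of some $f\in\H^1$, then $\|e-D_t^*e\|\le C\sqrt t\,\|f\|_{\H^1}$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Pi\phi_n=(A+\lambda_n)^{-1}(\chi_d\phi_n)$. Fix a nonzero $\zeta\ge0$ in $C_c^\infty(\O\cap\O_d)$. By Lemma \ref{spec}(b),
$$c\le\int\zeta\phi_n^2=\langle\Pi\phi_n,(A+\lambda_n)(\zeta\phi_n)\rangle\le C\lambda_n\|\chi_\O\Pi\phi_n\|.$$
Now $Eg=\sum g_ne^{-\lambda_nt}\chi_\O\Pi\phi_n$, with $g_n=\langle g,\phi_n\rangle$. We integrate this in time against the functions whose transforms appear in \eqref{biorth}. Lemma \ref{spec}(c) gives $|g_n|\le Ce^{C\sqrt{\lambda_n}}\|Eg\|$. Summing $g_n^2e^{-2t\lambda_n}$ proves (a).

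(b) By (a), $Eg'\mapsto\langle(1+A)e^{-t_1A}g',g\rangle$ is bounded on $\N$. It is represented by some $u'\in\N$, and $Su'=(1+A)e^{-t_1A}g$. Take $\hat u=\hat u'/(1+z)$ and use \eqref{inter}.

(c) The functions $w=f-e$ and $D_tw$ lie in $\N^\perp$ and have the same norm. Therefore
$$\|w-D_tw\|^2=2\langle w-D_tw,w\rangle=2\langle w-D_tw,f\rangle=2\langle w,f-D_t^*f\rangle\le2t\|f\|\,\|f_t\|.$$
Since $w-D_t^*w=D_t^*(D_tw-w)$ and $\|f-D_t^*f\|\le C\sqrt t\|f\|_{\H^1}$, the claim follows.
\end{proof}

Let $\rho$ be the Laplace transform of a probability measure on $[0,\infty)$ with mean $\bar t$. Averaging (c) gives
\begin{equation}\label{moll}
\|\hat e-P_+(\rho^\sharp\hat e)\|\le C\sqrt{\bar t}\,\|f\|_{\H^1}.
\end{equation}

\subsection{Reformulation of the optimization problem \eqref{regret}}

Let $\Lambda:L^2(\O_T)\to L^2(\O_d^T)$ be the map $u\mapsto y_u|_{\O_d^T}$. Fix a smooth function $\zeta(t)$ that equals $1$ near $0$ and vanishes for $t\ge t_0$. Put
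$$\eps=\mu\gamma,\qquad g_\eps=g^\gamma/\mu,\qquad K_T(\eps)=(\mathcal R^0-\mathcal R^\gamma)/\mu.$$

\begin{prop}\label{reform}
Problems \ref{pb1} and \ref{pb2} have unique solutions. There are $f\in\H^1$, linear in $(h,z_d)$, and an equivalent Hilbert norm $\|\cdot\|_T$ on $\N$, with the following properties. Let $e$ be the orthogonal projection of $f$ on $\N$, and set
\begin{equation}\label{K}
K(\eps)=\min_{g\in L^2(\Omega)}\big(\|e-Eg\|^2+\eps\|g\|^2\big).
\end{equation}
\begin{enumerate}
\item[(a)] We have $f=\zeta h+\mu^{-1}\Lambda^*z_d+f_1$ and $f-e=v^0+\zeta h-u_1$, where $u_1(0)=0$ and
$$\|f_1\|_{\H^1}+\|u_1\|_{\H^1}\le C\big(\|h\|_{L^2}+\|\Lambda^*z_d\|_{L^2}\big).$$
In particular, $\|f\|_{\H^1}\le C\mathcal M$.
\item[(b)] $K_T(\eps)$ is the minimum of $\|e-Eg\|_T^2+\eps\|g\|^2$, it is attained at $g_\eps$, and $\|v^\gamma-v^0\|^2\le K_T(\eps)$.
\item[(c)] As $\eps\to0$, $K_T=(1+o(1))K$. Both $\|v^\gamma-v^0\|^2$ and $\|e-Eg_\eps\|^2$ equal $K_T-\eps\|g_\eps\|^2+o(K)$.
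\end{enumerate}
\end{prop}

\begin{proof}
We proceed in four steps.

\textbf{Step 1. Duality.} Put $u=v+h\chi_\omega\in L^2(\O_T)$ and
$$S_Tu=\int_0^Te^{-tA}\chi_dy_u\,dt,\qquad M=I+\mu^{-1}\Lambda^*\Lambda,\qquad u_*=M^{-1}(h+\mu^{-1}\Lambda^*z_d).$$
Write $\|u\|_M^2=\langle Mu,u\rangle$. Expanding the squares, as in \cite{DKF}, we find
$$J(h;v,g)-J(0;0,g)=\mu\|u-u_*\|_M^2+2\langle g,S_Tu\rangle+\mathrm{const}.$$
So $u^\gamma$ minimizes $\|u-u_*\|_M^2+\eps^{-1}\|S_Tu\|^2$, $g_\eps=S_Tu^\gamma/\eps$, and $u^0$ is the $M$-orthogonal projection of $u_*$ on $\ker S_T$. This proves existence and uniqueness.

The optimality conditions say that $M(u_*-u^\gamma)=S_T^*g_\eps$ and that $e_T:=M(u_*-u^0)$ lies in the closure of the range of $S_T^*$. Hence
$$M(u^\gamma-u^0)=e_T-S_T^*g_\eps,\qquad S_T(u^\gamma-u^0)=\eps g_\eps.$$
These identities show that $g_\eps$ minimizes $\|e_T-S_T^*g\|^2_{M^{-1}}+\eps\|g\|^2$, with minimum $\|u^\gamma-u^0\|_M^2+\eps\|g_\eps\|^2$. They also give
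$$\|u^0-u_*\|_M^2=\|u^\gamma-u_*\|_M^2+2\eps\|g_\eps\|^2+\|u^\gamma-u^0\|_M^2.$$
Therefore that minimum equals $K_T(\eps)$.

\textbf{Step 2. Passage to the half-line.} For $r\in\N$, put
$$(\mathcal Kr)(t)=\chi_\O\int_{\max(t,T)}^\infty e^{-(s-t)A}\chi_dp_r(s)\,ds.$$
This depends only on $p_r(T)=e^{-TA/2}p_r(T/2)$, so $\mathcal K:\N\to\H^1$ is compact. The function $r-\mathcal Kr$ vanishes for $t>T$, and
\begin{equation}\label{IK}
(r-\mathcal Kr)(t)=\chi_\O\int_t^Te^{-(s-t)A}\chi_dp_r(s)\,ds,\qquad0<t<T.
\end{equation}
In particular, $S_T^*=(I-\mathcal K)E$.

Suppose that the right side of \eqref{IK} vanishes. Applying $-\partial_t+A$ gives $p_r=0$ in $(0,T)\times(\O\cap\O_d)$. By analyticity in time and Lemma \ref{spec}, all the coefficients of $p_r$ vanish, so $r=0$. Thus $I-\mathcal K$ is injective, and it is bounded below because $\mathcal K$ is compact.

Consequently $e_T=(I-\mathcal K)e$ for a unique $e\in\N$, and $\|r\|_T=\|(I-\mathcal K)r\|_{M^{-1}}$ is an equivalent norm. This proves (b) for this $e$.

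\textbf{Step 3. Proof of (c).} We may assume $e\ne0$. The operator $M^{-1}-I$ is compact, so $\|r\|_T^2-\|r\|^2$ is a compact quadratic form. Let $g$ be the minimizer in \eqref{K} and $r=e-Eg$. For fixed $g'$,
$$|\langle r,Eg'\rangle|=\eps|\langle g,g'\rangle|\le\sqrt{\eps K}\,\|g'\|.$$
Hence the bounded family $r/\sqrt K$ tends weakly to $0$ in $\N$, and $K_T\le(1+o(1))K$.

The same argument applies to $r_\eps=e-Eg_\eps$ with the other scalar product, and gives the reverse inequality. Since $v^\gamma-v^0=M^{-1}(I-\mathcal K)r_\eps$, the rest of (c) follows from the weak convergence of $r_\eps/\sqrt K$.

\textbf{Step 4. Construction of $f$.} We have $\|u^0\|+\|e\|\le C(\|h\|+\|\Lambda^*z_d\|)$ and
\begin{equation}\label{eid}
e=h+\mu^{-1}\Lambda^*(z_d-\Lambda u^0)+\mathcal Ke-u^0.
\end{equation}
Since $S_Tu^0=0$, $Su^0$ lies in the range of $e^{-TA}$. Since $(1-\zeta)h$ vanishes on some $(0,t_1)$, its image under $S$ lies in the range of $e^{-t_1A}$. Lemma \ref{obs}(b) therefore gives $u_1$ with $Su_1=S(u^0-(1-\zeta)h)$.

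Take $f_1=-\mu^{-1}\Lambda^*\Lambda u^0+\mathcal Ke-u_1$, and define $f$ as in (a). By \eqref{eid}, $f-e=u^0-(1-\zeta)h-u_1\in\ker S$. So $e$ is the projection of $f$, and (a) holds.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Take $g=p_e(t)$ in \eqref{K}. Lemma \ref{obs} gives
\begin{equation}\label{Kup}
K(\eps)\le C\mathcal M^2t+\eps\|p_e(t)\|^2\le C\mathcal M^2\big(t+\eps e^{C_1/t}\big).
\end{equation}
For small $\eps$, choose $t=2C_1/\log(1/\eps)$. For the other values, use $K\le\|e\|^2$. Since $K_T\le CK$, we obtain \eqref{rate}.

Next, $Eg_\eps\to e$, so $e^{-tA}g^\gamma\to p^0(t):=\mu p_e(t)$. System \eqref{sos} follows from \eqref{eid} and \eqref{IK}. The uniqueness of $p^0$ follows from the argument given after \eqref{IK}. \qed

\begin{remark}
If $\O=\O_d=\Omega$, then $\|Eg\|^2=\frac18\|A^{-3/2}g\|^2$. We may then replace $e^{C_1/t}$ by $t^{-3}$ in \eqref{Kup}, and we get $\|v^\gamma-v^0\|=O(\gamma^{1/8})$. The logarithm in \eqref{law} is thus an effect of localization.
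\end{remark}

\section{Structure of the multipliers}\label{sec4}

From now on \eqref{geo} holds. Let $(\nu_n,\eta_n)$ be the eigenpairs on $I_j$, and let $B_j$ be the Blaschke product with zeros $\nu_n$. We often omit the index $j$.

\subsection{Resolvent estimates}

Let $\mathcal D=\{|\operatorname{Re}z|\le|\operatorname{Im}z|\}\cup\{|z|\le\lambda_1/2\}$ and $G_j(z)=(A+z)^{-1}\delta_{b_j}$.

\begin{lemma}\label{res}
On $\mathcal D$ we have $\|G_j\|\le C\jz^{-3/4}$ and $\|\Psi_j\|\le C\jz^{-7/4}$. On $i\R$,
$$\|\Psi_j\|_{L^2(\O_d)}\ge c\jz^{-7/4},\qquad\big\|e^{c|z|^{1/2}|x-b_j|}\Psi_j\big\|\le C\jz^{-7/4}.$$
\end{lemma}

\begin{proof}
On $\mathcal D$, $\|A^s(A\pm z)^{-1}\|\le C\jz^{s-1}$ for $s=0,\frac12$. We also have $|u(b)|^2\le C\|u\|\,\|A^{1/2}u\|$. The first two bounds follow by duality.

For $z\in i\R$, conjugation by $e^{c|z|^{1/2}|x-b|}$ changes the form of $A\pm z$ by at most $Cc\,(\|A^{1/2}u\|^2+|z|\|u\|^2)$. For small $c$ the resolvent bounds therefore persist, which gives the weighted estimate.

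It remains to prove the lower bound. Let $z\in i\R$. From $G(z,b)=\sum\phi_n(b)^2/(\lambda_n+z)$ we get
$$\sqrt2\,|G(z,b)|\ge\sum_n\frac{\phi_n(b)^2}{\lambda_n+|z|}=\sup_u\frac{u(b)^2}{\|A^{1/2}u\|^2+|z|\|u\|^2}\ge c\jz^{-1/2},$$
by testing with a bump of width comparable to $\jz^{-1/2}$. Moreover, $\|A^{1/2}G\|^2=\operatorname{Re}G(z,b)$, so the trace inequality gives $\|A^{1/2}G\|\le C\jz^{-1/4}$.

Hence $|G(z,x)-G(z,b)|\le\frac12|G(z,b)|$ on a subinterval of $\O_d$ of length $c\jz^{-1/2}$. Let $\varphi\ge0$ be a bump of height one on that subinterval. Then
$$c\jz^{-1}\le\Big|\int G\varphi\Big|=\Big|\int\Psi\,(A-z)\varphi\Big|\le C\jz^{3/4}\|\Psi\|_{L^2(\O_d)}.\qedhere$$
\end{proof}

The function $\Sigma_j=(\Psi_j,\Psi_j)$ is holomorphic on $\mathcal D$ and equals $\|\Psi_j\|^2$ on $i\R$. By Lemma \ref{res} and Cauchy's estimates, $|\Sigma_j|\asymp\jz^{-7/2}$ on a region
$$\mathcal D_0=\{|\operatorname{Re}z|<c_0(1+|\operatorname{Im}z|)\}\subset\mathcal D.$$
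Let $\sigma_j$ be the outer function on $\operatorname{Re}z>0$, positive on $(0,\infty)$, whose modulus on $i\R$ is $\Sigma_j^{1/2}$. Then $|\sigma_j|\asymp\jz^{-7/4}$. The relation $\sigma_j\sigma_j^\sharp=\Sigma_j$ continues $\sigma_j$ to $\mathcal D_0$ with the same bounds. We set
$$\Xi_j=\Psi_j/\sigma_j^\sharp.$$
This function is holomorphic and bounded on $\mathcal D_0$. On $i\R$, Lemma \ref{res} gives
\begin{equation}\label{Xi}
\|\Xi_j\|=1,\qquad\|\chi_d\Xi_j\|\ge c,\qquad|(\Xi_1,\Xi_2)|\le Ce^{-c\sqrt{|z|}},\qquad\Xi_j\rightharpoonup0\mbox{ as }|z|\to\infty.
\end{equation}

Let $\mathcal C$ be the contour $\operatorname{Re}z=-\frac12c_0|\operatorname{Im}z|$, oriented upwards. On $\mathcal C$, each factor of $B^\sharp$ with $|z|/2\le\nu_n\le|z|$ has modulus at most $1-c$, and the others have modulus at most $1$. Hence
\begin{equation}\label{Bdec}
|B^\sharp(z)|\le Ce^{-c\sqrt{|z|}}\quad\mbox{on }\mathcal C.
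\end{equation}

\begin{lemma}\label{contour}
Let $\mathcal Q$ be holomorphic on $\mathcal D_0$, scalar or vector valued, with $|\mathcal Q|\le q_0\jz^2$. Let $F\in H^\infty$ be continuous up to $i\R$, with $|F^\sharp|\le q_1e^{-c\sqrt{|z|}}$ on $\mathcal C$. On $t>0$, the distribution with transform $F^\sharp\mathcal Q$ is a function whose $H^1(0,\infty)$ norm is at most $C(c)q_0q_1$.
\end{lemma}

\begin{proof}
Insert the factor $(1-sz)^{-4}$, move the inversion integral to $\mathcal C$, and let $s\downarrow0$. For $t>0$ we obtain $\frac1{2\pi i}\int_{\mathcal C}e^{zt}F^\sharp\mathcal Q\,dz$. The estimate follows from $\|e^{zt}\|_{H^1(0,\infty)}\le C\jz|z|^{-1/2}$ on $\mathcal C$.
\end{proof}

\subsection{A decomposition result}

For $z\in i\R$, let $H_j(z)$ solve $(A+z)H=0$ in $I_j$, with $H=1$ at $b_j$ and the homogeneous condition at the other end. Set $\beta_n=(-1)^jk(b_j)\eta_n'(b_j)$. Green's formula gives
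\begin{equation}\label{Phi}
\varphi_j[g](z):=\int_{I_j}gH_j(z)\,dx=\sum_n\frac{\beta_n\langle g,\eta_n\rangle}{z+\nu_n}.
\end{equation}
The series converges uniformly on $i\R$, by Lemma \ref{spec}.

For $x\in\O_d$ and $x'\in I_j$, the Green function of $A+z$ equals $G_j(z,x)H_j(z,x')$. Moreover, $\psi=\Pi e^{-tA}g$ solves $-\psi_t+A\psi=\chi_de^{-tA}g$. Taking transforms, we obtain
\begin{equation}\label{Ehat}
\widehat{Eg}=\sum_j\varphi_j[g]\Psi_j+\chi_\O(A-z)^{-1}\big[\chi_d(A+z)^{-1}(\chi_dg)-\Pi g\big].
\end{equation}

For $u\in\H$, let $F_j[u]=(\hat u,\Psi_j)=\sigma_j\cdot(\hat u,\Xi_j)$. Since $(A-z)^{-1}\Pi g\in H^2_-$, formula \eqref{Ehat} implies
\begin{equation}\label{pair}
\langle\chi_{I_j}g,Su\rangle=\langle\varphi_j[g],F_j[u]\rangle.
\end{equation}
The function $F_j[u]$ is the transform of the value at $b_j$ of $\int_t^\infty e^{-(s-t)A}\chi_dy_u(s)\,ds$, $t\in\R$. For $t<0$ this integral equals $e^{tA}Su$. Using Lemma \ref{res} for $P_-F_j$, and \eqref{pair} with $g=\eta_n$ for $P_+F_j$, we find
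\begin{equation}\label{trace}
|P_-F_j[u]|\le C\jz^{-3/4}\|Su\|\ \mbox{ on }i\R,\qquad|P_+F_j[u](\nu_n)|\le C\|Su\|.
\end{equation}

\begin{prop}\label{dec}
To every $r\in\N$ correspond, linearly, scalar functions $Y_j=Y_j[r]$ on $i\R$, a holomorphic function $R=R[r]$ on $\mathcal D_0$ with values in $L^2(\O)$, and $g_\circ\in L^2(\O_d)$, such that
$$\|\jz^{-3}Y_j\|+\sup_{\mathcal D_0}\jz^{-2}\|R(z)\|+\|g_\circ\|\le C\|r\|,$$
and the following hold.
\begin{enumerate}
\item[(a)] $\hat r=Y_1\Xi_1+Y_2\Xi_2+R$ on $i\R$.
\item[(b)] $(1-z)^{-4}B_j^\sharp Y_j\in H^2_-$.
\item[(c)] If $r=Eg$, then $Y_j=(1-z)^3\sigma_j^\sharp\,\varphi_j[(1+A)^{-3}g]$.
\item[(d)] If $u\in\H$ and $(1+z)^3\rho\in H^\infty$, then
$$\langle\hat r,\rho\hat u\rangle=\langle g_\circ,(1+A)^3\rho(A)Su\rangle+\sum_j\langle\rho^\sharp Y_j,(\hat u,\Xi_j)\rangle.$$
\end{enumerate}
\end{prop}

\begin{proof}
By density, it suffices to treat $r=Eg$. Let $\tilde g=(1+A)^{-3}g$, $p=e^{-tA}\tilde g$ and $\psi=\Pi p$. By \eqref{inter}, the norm of $\psi$ in $H^3(0,\infty;L^2(\O))$ is at most $C\|r\|$.

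\textbf{Step 1. Estimates on $\O_d$.} In $\O_d$ we have
$$p=A\psi-\psi_t,\qquad Ap=-p_t,\qquad A^2\psi=\psi_{tt}.$$
On this interval $A$ is a regular differential operator. Subtracting a particular solution and using that the kernels of $A$ and $A^2$ are finite dimensional, we get
$$\|Au\|\le C(\|u\|+\|A^2u\|),\qquad\|u\|_{H^2}\le C(\|u\|+\|Au\|),$$
with all norms taken on $\O_d$ and no boundary conditions. Since $\O_d\subset\O$, it follows that
$$\|p\|_{L^2(0,\infty;H^2(\O_d))}+\|p\|_{H^1(0,\infty;L^2(\O_d))}\le C\|r\|.$$
Thus $g_\circ:=\chi_d\tilde g$ and $\Pi\tilde g=\int_0^\infty e^{-sA}\chi_dp\,ds$ have norms at most $C\|r\|$.

As $(A+z)\hat p=\tilde g$, Green's formula on $I_j$ gives $|\varphi_j[\tilde g]|=|k(\hat p_x-\hat p\,\partial_xH_j)|$ at $x=b_j$. Elliptic regularity gives $|\partial_xH_j(z,b_j)|\le C\jz$. Hence $\|\jz^{-1}\varphi_j[\tilde g]\|\le C\|r\|$.

\textbf{Step 2. The decomposition.} Define $Y_j$ by (c). The bound on $Y_j$ follows from Step 1. Property (b) follows from \eqref{Phi}, because each $B^\sharp/(z+\nu_n)$ lies in $H^2_-$.

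Since $r=(1-\partial_t)^3E\tilde g$ on $t>0$, the difference $\hat r-(1-z)^3\widehat{E\tilde g}$ is a polynomial of degree at most two, with coefficients bounded by $C\|r\|$. Together with \eqref{Ehat}, this gives (a) and the bound on $R$.

Finally, \eqref{inter} gives $\langle\hat r,\rho\hat u\rangle=\langle\tilde g,Su'\rangle$, where $\hat u'=(1+z)^3\rho\hat u$. Splitting $\tilde g$ over $\O_d$, $I_1$, $I_2$ and using \eqref{pair} proves (d).
\end{proof}

\subsection{The amplitudes $c_1$ and $c_2$}

Let $e$ and $f$ be as in Proposition \ref{reform}, and let $w=f-e\in\ker S$. By \eqref{trace}, $F_j[w]$ lies in $H^2_+$ and vanishes at every $\nu_n$. Since $\sigma_j$ is outer and $F_j[w]/\sigma_j\in L^2$, there is $V_j\in L^2(0,\infty)$ with
\begin{equation}\label{V}
(\hat w,\Xi_j)=B_j\hat V_j.
\end{equation}
Write $\hat f=f(0)/(1+z)+\hat f_\circ$, as in \eqref{basic}, and let $l=3-j$. We apply Proposition \ref{dec}(a) to $e$ and take the product with $\Xi_j$. This gives
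\begin{equation}\label{WH}
B_j^\sharp Y_j[e]=-\hat V_j+\hat W_j+B_j^\sharp\mathcal Q_j,
\end{equation}
where
$$\hat W_j=B_j^\sharp\big[(\hat f_\circ,\Xi_j)-Y_l[e]\,(\Xi_l,\Xi_j)\big],\qquad\mathcal Q_j=\Big(\frac{f(0)}{1+z}-R[e],\ \Xi_j\Big).$$
We take $c_0$ small enough that $1/(1+z)$ is bounded on $\mathcal D_0$.

By \eqref{Xi}, $W_j\in H^1(\R)$. By \eqref{Bdec} and Lemma \ref{contour}, the last term of \eqref{WH} gives on $t>0$ a function $\mathsf q_j\in H^1(0,\infty)$. By Proposition \ref{dec}(b), the left side gives zero on $t>0$. Therefore
\begin{equation}\label{VWq}
V_j=W_j+\mathsf q_j\ \mbox{ on }(0,\infty),\qquad\|V_j\|_{H^1(0,\infty)}\le C\|f\|_{\H^1}.
\end{equation}
We define $c_j=V_j(0)$. It is a continuous linear functional of $(h,z_d)$.

\begin{prop}\label{nonzero}
Formula \eqref{amp} holds. For $h=0$, the functional $z_d\mapsto c_j$ is not identically zero.
\end{prop}

\begin{proof}
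By Proposition \ref{reform}(a), $v^0=w-\zeta h+u_1$. By \eqref{basic} and \eqref{V}, the function
$$(1+z)(\widehat{v^0},\Xi_j)-c_jB_j+(h(0),\Xi_j)$$
belongs to $L^2(i\R)$. Its last term tends to $0$ at infinity, by \eqref{Xi}. This gives \eqref{amp}.

Now let $h=0$ and $z_d=\mu(-\partial_t+A)\phi$, with $\phi\in C_c^\infty(\O_d^T)$. Then $f=\phi+f_1$, and $\|f_1\|_{\H^1}+\|e\|\le C\|\phi\|_{L^2}$. By \eqref{VWq},
$$c_j=\langle\hat\phi,B\Xi\rangle+O(\|\phi\|_{L^2}).$$
Suppose that $c_j=0$ for all $\phi$. Then the distribution $\mathsf k$ with transform $B\chi_d\Xi$ is square integrable on $(0,T)$. It is also square integrable on $(-\infty,0)$, by Lemma \ref{contour} applied to $B^\sharp\Xi^\sharp$.

The phase of $B(i\xi)$ has derivative $-\sum2\nu_n/(\nu_n^2+\xi^2)=O(\langle\xi\rangle^{-1/2})$ and second derivative $O(\langle\xi\rangle^{-3/2})$. With Cauchy's estimates for $\Xi$, this gives $(B\Xi)''=O(\jz^{-1})$ on $i\R$. So $t^2\mathsf k\in L^2$.

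It follows that $\mathsf k$ differs from some $\mathsf k_0\in L^2(\R;L^2(\O_d))$ by a distribution supported at $t=0$. For each $\eta\in L^2(\O_d)$, the function $\int(B\Xi-\hat{\mathsf k}_0)\eta\,dx$ is then a polynomial. By \eqref{Xi}, it is the sum of an $L^2$ function and a function tending to $0$, so it vanishes. Thus $B\chi_d\Xi\in L^2(i\R)$, which contradicts $\|\chi_d\Xi\|\ge c$.
\end{proof}

\section{The exact rate: proof of Theorems \ref{th2} and \ref{th3}}\label{sec5}

By \eqref{trace}, the condition $Su=0$ forces $F_j[u]$ to vanish at every $\nu_n$. In the low-regret problem these values need only be exponentially small. Part of the Blaschke product can then be removed, and that part acts on $V_j$ like a short delay. The next lemma, proved in the Appendix, selects it. Set
$$\kappa=\frac{4\pi^2}{\Gamma(1/4)^4}.$$

\begin{lemma}\label{pot}
Let $(\nu_n)$ and $d$ be as in Lemma \ref{spec}, let $B$ be the corresponding Blaschke product, and let $0<\delta<\frac14$. For all large $L$ there is a factorization $B=\Theta m$ into Blaschke products with the following properties.
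\begin{enumerate}
\item[(a)] $\Theta$ has at most $C_\delta L$ zeros. They include all $\nu_n\le a$, where $a=c(d)L^2$.
\item[(b)] The number $\tau=2\sum_{m(\nu)=0}1/\nu$ satisfies $|L\tau-\kappa d^2|\le\delta$.
\item[(c)] $|\Theta(\nu_n)|\,e^{-\delta\nu_n/L}\le e^{-(1-\delta)L}$ for all $n$.
\item[(d)] $|\Theta'(\nu)|\ge e^{-(1+\delta)L}$ at every zero $\nu$ of $\Theta$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{th2}}

In view of Proposition \ref{nonzero}, only \eqref{law} remains. We first prove that
\begin{equation}\label{Klaw}
\lim_{\eps\to0}K(\eps)\log(1/\eps)=2\kappa\,(d_1^2c_1^2+d_2^2c_2^2).
\end{equation}
Fix $\delta$, and let $L$ be comparable to $\log(1/\eps)$. It will be specified in Steps 3 and 4. Constants may now depend on $h$ and $z_d$, but they depend on $\delta$ only where indicated.

Let $g$ be the minimizer in \eqref{K} and $r=e-Eg$. Then $Sr=\eps g$. With \eqref{Kup}, this gives
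\begin{equation}\label{rfacts}
K=\langle e,r\rangle\le C/L,\qquad\|r\|\le\sqrt K,\qquad\|g\|\le\sqrt{K/\eps},\qquad\|Sr\|\le\sqrt{\eps K}.
\end{equation}
We proceed in five steps.

\textbf{Step 1. Test functions.} Take $\Theta_j,m_j,\tau_j$ from Lemma \ref{pot}, and put
$$\theta=\frac\delta L,\qquad\rho(z)=\frac{e^{-\theta z}}{(1+\theta z)^4},\qquad U_j=\frac{1-m_j}{1+z},\qquad\Phi=\sum_jc_j\Theta_jU_j\Xi_j,\qquad\mathcal A^2=\sum_jc_j^2\tau_j.$$
For $\operatorname{Re}z\ge0$ we have
\begin{equation}\label{near1}
|1-m(z)|\le\tau|z|,\qquad|1-\rho(z)|\le5\theta|z|.
\end{equation}
In particular, $|U|\le\tau$ on $i\R$. By \eqref{basic},
$$\|U\|^2=2\Big\langle U,\frac1{1+z}\Big\rangle=1-m(1)=\tau+O(L^{-2}).$$
Using \eqref{Xi} for the cross term in $\|\Phi\|^2$, and \eqref{basic} for $\hat V$, we obtain
\begin{equation}\label{U}
\|\Phi\|\le\mathcal A+C/L,\qquad|\langle U,\hat V\rangle|\le CL^{-1}\|V\|_{H^1(0,\infty)}\quad\mbox{for all }V\in H^1(0,\infty).
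\end{equation}

We claim that, on $\mathcal C$,
\begin{equation}\label{Tdec}
|\Theta^\sharp\rho^\sharp|\le Ce^{-c_\delta\sqrt{|z|}},\qquad|\Theta^\sharp\rho^\sharp-B^\sharp|\le C_\delta L^{-1}e^{-c_\delta\sqrt{|z|}}.
\end{equation}
For $|z|\le a$, the proof of \eqref{Bdec} applies to $\Theta$, and we use $\Theta\rho-B=\Theta(\rho-m)$ with \eqref{near1}. For $|z|\ge a$, we have $|\rho^\sharp|\le e^{-c\theta|z|}\le e^{-c'\delta\sqrt{|z|}}$. The factor $L^{-1}$ is then obtained by decreasing the exponent, since $\sqrt{|z|}\ge cL$.

\textbf{Step 2. The main term.} For $r'\in\N$, put $Z_j[r']=P_+(\Theta_j^\sharp\rho^\sharp Y_j[r'])$. We show that
\begin{equation}\label{Z}
\|Z_j[e]-c_jU_j\|\le C\sqrt{\delta/L}+C_\delta/L.
\end{equation}
On $i\R$ we have $\Theta^\sharp=mB^\sharp$. Hence, by \eqref{WH},
$$Z[e]=-P_+(m\rho^\sharp\hat V)+P_+(m\rho^\sharp\hat W)+P_+(\Theta^\sharp\rho^\sharp\mathcal Q).$$
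By \eqref{near1}, the second term is $P_+\hat W+O(1/L)$ in $L^2$. By \eqref{Tdec} and Lemma \ref{contour}, the third is $\hat{\mathsf q}+O_\delta(1/L)$. So \eqref{VWq}, \eqref{basic} and \eqref{near1} give
$$Z[e]=P_+\big[(1-m\rho^\sharp)\hat V\big]+O_\delta(1/L)=c_jP_+\frac{1-m\rho^\sharp}{1+z}+O_\delta(1/L).$$
Since $\|(1-\rho^\sharp)/(1+z)\|\le C\sqrt\theta$, this proves \eqref{Z}.

\textbf{Step 3. Lower bound.} We may assume $(c_1,c_2)\ne(0,0)$. Choose $L$ so that $(1-2\delta)L=\frac12\log(1/\eps)$. By Proposition \ref{dec}(c), \eqref{Phi}, \eqref{basic} and Lemma \ref{pot}(c),
$$\|Z_j[Eg]\|\le C\|g\|\sum_n(1+\nu_n)^3|\Theta(\nu_n)|\,\rho(\nu_n)\le C\theta^{-4}e^{-(1-\delta)L}\|g\|\le C_\delta L^4e^{-\delta L}.$$
By Proposition \ref{dec}(a),
$$Y_j[r]=(\hat r,\Xi_j)-Y_l[r]\,(\Xi_l,\Xi_j)-(R[r],\Xi_j).$$
The last two terms contribute to $Z_j[r]$ the transform of a function with $H^1(0,\infty)$ norm at most $C_\delta\|r\|$. This follows from \eqref{Xi} for the first of them, and from \eqref{Tdec} and Lemma \ref{contour} for the second.

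Since $Z_j[e]=Z_j[r]+Z_j[Eg]$, we deduce from \eqref{U} and \eqref{rfacts} that
$$\sum_jc_j\langle Z_j[e],U_j\rangle=\langle\hat r,\rho\Phi\rangle+O_\delta(L^{-3/2})\le\mathcal A\sqrt K+O_\delta(L^{-3/2}).$$
By \eqref{Z}, the left side is at least $\mathcal A^2-C\sqrt\delta/L-C_\delta L^{-3/2}$. By Lemma \ref{pot}(b), $L\mathcal A^2=\kappa\sum d_j^2c_j^2+O(\delta)$. We multiply by $L$, let $\eps\to0$, and then let $\delta\to0$. This gives the lower bound in \eqref{Klaw}.

\textbf{Step 4. Upper bound.} Now choose $L$ so that $(1+2\delta)L=\frac12\log(1/\eps)$. We call a quantity negligible if it is at most $C_\delta L^Ce^{(1+\delta)L}\|Sr\|$. By \eqref{rfacts}, such a quantity is at most $C_\delta L^Ce^{-\delta L}\sqrt K$.

We apply \eqref{moll} and Proposition \ref{dec}(d) with the multiplier $\rho\,(1+\theta z)^{-2}$. Up to a negligible term,
\begin{equation}\label{up1}
K=\sum_j\langle\rho^\sharp Y_j[e],X_j\rangle+O(\sqrt{\theta K}),\qquad X_j=\frac{(\hat r,\Xi_j)}{(1+\theta z)^2}=\frac{F_j[r]}{(1+\theta z)^2\sigma_j}.
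\end{equation}
Define $X^+\in H^2_+$ by replacing $F_j[r]$ with $P_+F_j[r]$ in the last expression. By \eqref{trace}, both $\|X-X^+\|$ and $|X^+(\nu_n)|$ are at most $C\theta^{-2}\|Sr\|$. Interpolation at the zeros of $\Theta$ gives
$$X^+=\sum_{\Theta(\nu)=0}X^+(\nu)\frac{\Theta(z)}{(z-\nu)\Theta'(\nu)}+\Theta X',\qquad X'\in H^2_+.$$
By \eqref{biorth} and Lemma \ref{pot}(a),(d), $\|X-\Theta X'\|$ is negligible. Also $\|\rho^\sharp Y[e]\|\le C\theta^{-3}$. So, up to negligible terms,
$$\langle\rho^\sharp Y[e],X\rangle=\langle Z[e],X'\rangle=\langle Z[e],\Theta^\sharp X\rangle.$$
We insert this in \eqref{up1} and use \eqref{Z}, then \eqref{U}:
$$K\le\Big\langle\Phi,\frac{\hat r}{(1+\theta z)^2}\Big\rangle+\Big(C\sqrt{\frac\delta L}+\frac{C_\delta}L\Big)\sqrt K\le\Big(\mathcal A+C\sqrt{\frac\delta L}+\frac{C_\delta}L\Big)\sqrt K.$$
Letting $\eps\to0$ and then $\delta\to0$ completes the proof of \eqref{Klaw}.

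\textbf{Step 5. Conclusion.} By Proposition \ref{reform}(c), $K_T$ also satisfies \eqref{Klaw}. Using $g_\eps$ as a competitor for $K_T(\eps/2)$, we get
$$\eps\|g_\eps\|^2\le2\big(K_T(\eps)-K_T(\eps/2)\big)=o\big(1/\log(1/\eps)\big).$$
Since $\log(1/\eps)\sim\log(1/\gamma)$, \eqref{law} follows from Proposition \ref{reform}(c). \qed

\subsection{Proof of Theorem \ref{th3}}

The upper bounds in \eqref{blow} follow from $\eps\|g_\eps\|^2\le K_T\le C$. For the lower bound, suppose that $\|A^{-s}g_\eps\|\le\eps^{-1/2+\delta}$ along a sequence $\eps\to0$, for some $\delta\in(0,1)$. Fix a positive integer $n\ge s$, and put
$$\theta=(\log\eps)^{-2},\qquad g'=(1+\theta A)^{-n}g_\eps.$$
Then $\|g'\|\le C\theta^{-n}\eps^{-1/2+\delta}$. By \eqref{inter} and \eqref{moll},
$$\|e-Eg'\|\le C\sqrt\theta+\|e-Eg_\eps\|.$$
Proposition \ref{reform}(c) now gives $K(\eps^{1-\delta})\le(1+o(1))K(\eps)$. This contradicts \eqref{Klaw}, whose right side is positive. The second formula in \eqref{blow} follows, because $\|e^{-tA}g\|_{L^2(Q)}\asymp\|A^{-1/2}g\|$.

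Finally, \eqref{Klaw} and \eqref{Kup} give constants $c',C'>0$ such that, for small $\eps$ and all $t>0$,
$$\frac{c'}{\log(1/\eps)}\le C't+\eps\|p_e(t)\|^2.$$
For small $t$, choose $\eps$ with $\log(1/\eps)=c'/(2C't)$. Then $\|p_e(t)\|^2\ge C't\,e^{c'/(2C't)}$. Since $p^0=\mu p_e$, the proof is complete. \qed

\section{Concluding remarks}\label{sec6}

For a fixed leader satisfying Assumption \ref{ass}, the error of the low-regret approximation is $O(|\log\gamma|^{-1/2})$. Under \eqref{geo} we obtained its leading term, which is nonzero for all targets outside a hyperplane. For these targets the multiplier in \eqref{sos} grows exponentially in $1/t$, so an argument that passes to the limit $\gamma\to0$ cannot rely on a uniform $L^2(Q)$ bound for it.

We have not treated the leader's null controllability problem, nor potentials that depend on time. We have also not determined the exact rate when $\O_d\not\subset\O$, or when $c_1=c_2=0$. In the last case, \eqref{law} shows only that the error is $o(|\log\gamma|^{-1/2})$.

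\section{Appendix}

\subsection*{Proof of Lemma \ref{pot}}

\textbf{Step 1. The equilibrium problem.} For $b,x>0$,
\begin{equation}\label{arcsin}
\int_b^\infty\frac{\mathsf g(x,s)\,ds}{\sqrt{s^2-b^2}}=\pi\arcsin\min\Big(\frac xb,1\Big),\qquad2\int_b^\infty\frac{ds}{s\sqrt{s^2-b^2}}=\frac\pi b.
\end{equation}
Indeed, the first integral is continuous in $x$ and vanishes at $x=0$. With $u=\sqrt{s^2-b^2}$, its derivative is $\mathrm{p.v.}\int_0^\infty2\,du/(u^2+b^2-x^2)$. This equals $\pi(b^2-x^2)^{-1/2}$ for $x<b$ and $0$ for $x>b$.

Let
$$\varpi=\int_0^1\frac{db}{\sqrt{b(1-b^2)}}=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}},$$
and define
$$w(s)=\frac d{2\pi\sqrt s}=\frac d{2\pi\varpi}\int_0^s\frac{db}{\sqrt{b(s^2-b^2)}},\qquad w_1(s)=\frac d{2\pi\varpi}\int_0^{\min(s,1)}\frac{db}{\sqrt{b(s^2-b^2)}}.$$
The ratio $\vartheta=w_1/w$ is continuous, takes values in $(0,1]$, and equals $1$ on $(0,1]$. Put $\ell=\pi d/(2\varpi)$. Fubini's theorem and \eqref{arcsin} give
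\begin{equation}\label{equil}
\int_0^\infty\mathsf g(x,s)w_1(s)\,ds\le\ell,\ \mbox{ with equality for }x\ge1,\qquad2\int_0^\infty\frac{w-w_1}s\,ds=\frac d\varpi.
\end{equation}
Note that $\ell d/\varpi=\kappa d^2$.

\textbf{Step 2. Choice of the zeros.} Put $a=(L/\ell)^2$ and $s_1=\max(1,\ell^2/\delta)$. Choose $s_2\ge2s_1$ so large that
\begin{equation}\label{s2}
\sup_{x\le s_1}\int_{s_2}^\infty\mathsf g(x,s)w(s)\,ds\le\frac{\delta\ell}2,\qquad2\ell\int_{s_2}^\infty\frac{w(s)}s\,ds\le\frac\delta2.
\end{equation}
Let $N_n=\sum_{i\le n}\vartheta(\nu_i/a)$, with $N_0=0$. The zeros of $\Theta$ are those $\nu_n\le s_2a$ for which $\lfloor N_n\rfloor>\lfloor N_{n-1}\rfloor$. The remaining $\nu_n$ are the zeros of $m$. Property (a) is immediate.

By Lemma \ref{spec}(a), the measures $a^{-1/2}\sum_n\delta_{\nu_n/a}$ converge vaguely to $w\,ds$ as $L\to\infty$. The number of zeros of $\Theta$ up to $\nu_n\le s_2a$ is $\lfloor N_n\rfloor$. So the corresponding measures for $\Theta$ converge to $w_1\chi_{(0,s_2)}\,ds$.

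The zeros of $m$ exceed $a$, and $\sqrt a\sum_{\nu_n>sa}1/\nu_n\le Cs^{-1/2}$. Therefore
$$L\tau\longrightarrow2\ell\int_1^\infty\big(w-w_1\chi_{(0,s_2)}\big)\frac{ds}s.$$
With \eqref{equil} and \eqref{s2}, this proves (b).

\textbf{Step 3. Proof of (c) and (d).} Fix $s_0\in(0,1)$ and let $x=\nu_n/a\in[s_0,s_2]$. Near $x$, the points $\nu_i/a$ are separated by at least $c/\sqrt a$. Hence those with $0<|\nu_i/a-x|<\eta$ contribute $O(\eta\log(1/\eta))$ to $a^{-1/2}\sum_i\mathsf g(x,\nu_i/a)$. Away from its singularity the kernel is equicontinuous. It follows that, uniformly in such $n$,
\begin{equation}\label{unif}
a^{-1/2}\sum_{\Theta(\nu)=0,\ \nu\ne\nu_n}\mathsf g(\nu_n,\nu)=\int_0^{s_2}\mathsf g(x,s)w_1(s)\,ds+o(1).
\end{equation}

Suppose that $\nu_n$ is not a zero of $\Theta$, so that $\nu_n>a$. If $\nu_n\le s_1a$, then \eqref{equil}--\eqref{unif} give $-\log|\Theta(\nu_n)|\ge(1-\delta)L$. If $\nu_n>s_1a$, then $\delta\nu_n/L\ge L$. This proves (c).

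Suppose now that $\nu_n$ is a zero of $\Theta$. If $\nu_n\ge s_0a$, then \eqref{biorth}, \eqref{equil} and \eqref{unif} give $-\log|\Theta'(\nu_n)|\le(1+o(1))L$. If $\nu_n<s_0a$, then Lemma \ref{spec}(c) gives $-\log|\Theta'(\nu_n)|\le\log(2a)+C\sqrt{s_0a}$. This is at most $L$ for large $L$, provided $s_0$ was chosen small. This proves (d). \qed

\end{document}
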